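# A Short Proof of the Optimal Power Control and Data Size Selection for Over-the-Air Computation Aided Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with over-the-air computation, a base station (BS) estimates a weighted sum of local gradients from the superposed signals of $K$ mobile devices. An *et al.* showed how to minimize the mean-squared error (MSE) of this estimate globally over the amplification factors and the local data sizes, although the problem is non-convex. Their proof splits the problem into two levels, enumerates Karush-Kuhn-Tucker (KKT) candidates at the lower level, and establishes convexity on $O(K^2)$ separate intervals at the upper level. We give a much shorter proof. One inequality, applied to the original problem, shows that any solution of two scalar equations yields a global optimum. Such a solution is reached from the origin in fewer than $2K$ straight steps. The optimum is therefore obtained exactly in $O(K^2)$ arithmetic operations, without numerical search.

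**Index Terms.** Over-the-air computation, federated learning, power control, data size selection, global optimality.

## I. Introduction

Federated learning trains a shared model from gradients that mobile devices compute on their own data. Over-the-air computation lets all devices send these gradients at once, so that the channel forms their sum. Fading, limited transmit power and noise distort this sum, and the distortion is measured by the MSE.

The desired weight of a device is its share of the data used in training. A device with a weak channel can therefore reduce the distortion by training on fewer samples. An *et al.* [1] proposed this idea and optimized the data sizes jointly with the amplification factors at the devices and the BS. Their main result, developed in [1, Secs. III–V] without a theorem label, is that this non-convex problem can be solved to global optimality with polynomial complexity. The data sizes and transmit factors are given in closed form by two scalars, and the scalars are located by $O(K^2)$ golden-section searches. This paper proves that result by a direct argument.

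### A. Main Contributions

- **One inequality for global optimality:** We compare a two-parameter policy with an arbitrary feasible point of the original problem (Lemma 1). The comparison rests on $(x-y)^2\ge 0$. It needs no equivalent reformulation, no decomposition and no list of KKT candidates.
- **One monotone path for existence and computation:** We find the two parameters by increasing both along a polygonal path (Lemma 2). Each device bends the path at most twice. This replaces the piecewise convexity analysis, and it replaces $O(K^2)$ numerical searches by $O(K^2)$ arithmetic operations.
- **The two-level results as by-products:** Lemma 1 also solves the lower-level problem of [1], and it shows that the upper-level cost is convex on its whole domain (Corollary 1).

### B. Related Work

For fixed aggregation weights, Liu *et al.* [2] and Cao *et al.* [3] independently found the MSE-optimal policy, in which each device either inverts its channel or uses full power. Zheng *et al.* [4] add a sensing constraint, still with fixed weights, and make their problem convex by a change of variables. Aggregation weights are optimized in [5] under a different transmission model.

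The closest work is [1], which contains the only earlier proof we know for the present problem. It removes an indicator function, normalizes the data sizes and fixes the BS's factor. It then extracts five candidate solutions from a KKT system with $4K+1$ multipliers. Finally, it proves that an implicitly defined function is monotone and convex, and uses this to divide the range of the BS's factor into intervals on which the cost is convex. The normalized weights and their clipped form in (3) below are due to [1].

Our tools are classical. Lemma 1 is the tangent-plane argument behind the sufficiency of first-order conditions [6], written out for this problem. Following a piecewise linear path of solutions goes back to Markowitz [7] and Wolfe [8]. Bounding its length by showing that no index returns to an earlier state is familiar from parametric pivoting [9], [10]. One could also combine the reductions of [1] with a change of variables in the spirit of [4] and invoke a general algorithm for convex quadratic programming. That route leaves the work to the theory of the general algorithm, and by itself gives neither the policy nor the $O(K^2)$ bound.

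In summary, what we add to [1] is a second scalar equation, a direct proof that the two equations suffice, and the observation that they can be solved along a monotone path. No cited result is used in the proofs.

### C. Paper Organization

Section II states the problem. Section III gives the policy and the optimality inequality, and Section IV computes the parameters and concludes the main theorem. Section V recovers the two-level results. Section VI works through an example, and Section VII concludes. The appendices contain the proofs of the two lemmas and the corollary.

## II. System Model and Problem Formulation

We use the model of [1]. Device $k\in\mathcal K=\{1,\dots,K\}$ holds $D_k$ samples and trains on $S_k$ of them. At least $S_T$ samples must be used in total. The gradient of device $k$ has mean squared norm $c_k$. It is amplified by $b_k\le b_k^{\max}$ and passes through a channel with coefficient $h_k$. The BS amplifies the received signal, whose noise power is $\sigma^2$, by a factor $a$. With $\mathcal I(\cdot)$ denoting the indicator function, the design problem is as follows.

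**Problem 1.**

$$
\begin{aligned}
\min_{a,\{b_k\},\{S_k\}}\quad & \mathrm{MSE}=\sum_{k=1}^K c_k\Big(ab_kh_k-\frac{S_k}{\sum_j S_j}\Big)^2\,\mathcal I(S_k>0)+\sigma^2a^2\\
\text{s.t.}\quad & 0\le b_k\le b_k^{\max},\quad 0\le S_k\le D_k,\quad \forall k\in\mathcal K,\\
& \sum_{k=1}^K S_k\ge S_T,\qquad a>0 .
\end{aligned}
\tag{1}
$$

As in [1], the $S_k$ are real variables. The constants $h_k$, $b_k^{\max}$, $c_k$, $D_k$ and $\sigma^2$ are positive, and $0<S_T\le\sum_kD_k$. The $c_k$ need not be equal. (If $\sigma^2=0$, then $S_k=D_k$, a large $a$ and channel inversion give zero MSE.)

We write $x^+=\max\{x,0\}$ and

$$
g_k\triangleq h_kb_k^{\max},\qquad \beta_k^{\max}\triangleq \frac{D_k}{S_T}.
\tag{2}
$$

Note that $\sum_k\beta_k^{\max}\ge1$.

## III. Optimal Solution Structure

### A. A Two-Parameter Policy

At full power, device $k$ delivers the weight $ag_k$. If it is assigned a larger weight, the shortfall $e_k$ costs $c_ke_k^2$. It is natural to equalize the marginal costs, that is, to hold $c_ke_k$ at a common level $\nu$ among the devices that still have unused data.

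Accordingly, for $a\ge0$ and $\nu\ge0$ we define

$$
\beta_k\triangleq\min\Big\{\beta_k^{\max},\ ag_k+\frac{\nu}{c_k}\Big\},\qquad
e_k\triangleq(\beta_k-ag_k)^+ .
\tag{3}
$$

For $a>0$, the associated policy is

$$
S_k=S_T\beta_k,\qquad b_k=\min\Big\{b_k^{\max},\ \frac{\beta_k}{ah_k}\Big\},\qquad\forall k\in\mathcal K .
\tag{4}
$$

### B. The Optimality Inequality

Two conditions will determine $(a,\nu)$. The first is that the weights sum to one:

$$
\sum_{k=1}^K\beta_k=1 .
\tag{5}
$$

The second balances the noise against the shortfalls. It is $R=0$, where

$$
R\triangleq\sigma^2a-\sum_{k=1}^Kc_kg_ke_k .
\tag{6}
$$

**Lemma 1.** *Let $a>0$ and $\nu\ge0$ satisfy (5). Then the policy (4) is feasible for Problem 1, and its MSE is $M=\sum_kc_ke_k^2+\sigma^2a^2$. The MSE $M'$ of any feasible point $(a',\{b_k'\},\{S_k'\})$ satisfies*

$$
M'\ \ge\ M+2R\,(a'-a)+\sigma^2(a'-a)^2 .
\tag{7}
$$

*Proof:* See Appendix A. ∎

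To solve Problem 1, it is thus enough to find $a>0$ and $\nu\ge0$ that satisfy (5) and $R=0$.

## IV. Optimal Solution for Problem 1

At $(a,\nu)=(0,0)$ we have $R=0$ and $\sum_k\beta_k=0$. We increase $a$ and $\nu$ together, keeping $R=0$, until the weights sum to one.

At the current point, let

$$
\mathcal U=\Big\{k:\ ag_k+\frac{\nu}{c_k}<\beta_k^{\max}\Big\},\qquad
\mathcal V=\big\{k\notin\mathcal U:\ ag_k<\beta_k^{\max}\big\}.
\tag{8}
$$

Devices in $\mathcal U$ have unused data. Devices in $\mathcal V$ use all their data and have a positive shortfall. The remaining devices use all their data and have no shortfall.

Per unit increase of $\nu$, we increase $a$ by $\rho$, so that $\beta_k$ grows at rate $r_k$ for $k\in\mathcal U$, where

$$
\rho=\frac{\sum_{k\in\mathcal U}g_k}{\sigma^2+\sum_{k\in\mathcal V}c_kg_k^2},\qquad
r_k=\rho g_k+\frac1{c_k}.
\tag{9}
$$

The step ends when (5) holds or a device leaves $\mathcal U$ or $\mathcal V$. Its length is

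$$
\delta=\min\left\{\frac{1-\sum_{k\in\mathcal K}\beta_k}{\sum_{k\in\mathcal U}r_k},\ \
\min_{k\in\mathcal U}\frac{\beta_k^{\max}-\beta_k}{r_k},\ \
\min_{k\in\mathcal V}\frac{e_k}{\rho g_k}\right\},
\tag{10}
$$

where a minimum over the empty set is $+\infty$.

> **Algorithm 1: Computing an optimal solution of Problem 1.**
>
> 1. Set $(a,\nu)=(0,0)$.
> 2. While $\sum_k\beta_k<1$, evaluate (3) and (8)–(10), and replace $(a,\nu)$ by $(a+\rho\delta,\ \nu+\delta)$.
> 3. Output $a$ and the policy (4).

**Lemma 2.** *The loop of Algorithm 1 ends after fewer than $2K$ steps, at a point with $a>0$ and $\nu>0$ that satisfies (5) and $R=0$.*

*Proof:* See Appendix B. ∎

**Theorem 1.** *Problem 1 has a globally optimal solution of the form (3)–(4). Algorithm 1 computes it exactly with $O(K^2)$ arithmetic operations and comparisons. The minimal MSE is $\sum_kc_ke_k^2+\sigma^2a^2$, and the optimal $a$ is unique.*

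*Proof:* By Lemma 2, Lemma 1 applies to the output with $R=0$. Hence the output is feasible, and $M'\ge M+\sigma^2(a'-a)^2$ for every feasible point. Each of the fewer than $2K$ steps takes $O(K)$ operations. ∎

**Remark 1.** The output has $S_k>0$ and $b_k>0$ for every $k$. It therefore remains optimal if every device is required to take part, as [1, Sec. II] asks for the sake of data diversity.

## V. Optimal Solution for a Given Amplification Factor at the BS

This section is not needed for Theorem 1. It recovers the intermediate conclusions of [1].

Let $E(a)$ be the minimal MSE in Problem 1 when $a>0$ is fixed. Evaluating $E(a)$ is the lower-level problem of [1], and minimizing it is the upper-level problem. Put $B(a)=\sum_k\min\{\beta_k^{\max},ag_k\}$.

**Corollary 1.**

1. *If $B(a)\ge1$, then $E(a)=\sigma^2a^2$. This value is attained by $S_k=S_T\min\{\beta_k^{\max},ag_k\}/B(a)$ and $b_k=S_k/(S_Tah_k)$.*
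2. *If $B(a)<1$, then (5) has a solution $\nu>0$, and the policy (4) attains $E(a)$.*
3. *The function $E$ is convex on $(0,\infty)$.*

*Proof:* See Appendix C. ∎

**Remark 2.** Part 2 is the closed-form solution of [1, Sec. IV], whose multiplier is $\lambda=-2\nu$. Part 3 strengthens the piecewise convexity of [1, Sec. V].

## VI. Numerical Results

The following instance can be checked by hand. Take $K=3$, $\sigma^2=4$, $S_T=200$ and $b_k^{\max}=1$, with

$$
(h_k)=(2,1,1),\qquad (c_k)=(1,2,1),\qquad (D_k)=(30,40,150).
$$

Algorithm 1 makes four steps. The last three columns give the values after each step.

| Step | $\mathcal U$ | $\mathcal V$ | $\rho$ | $\delta$ | $a$ | $\nu$ | $\sum_k\beta_k$ |
|---|---|---|---|---|---|---|---|
| 1 | $\{1,2,3\}$ | $\emptyset$ | $1$ | 0.05 | 0.05 | 0.05 | 0.325 |
| 2 | $\{2,3\}$ | $\{1\}$ | $1/4$ | 0.10 | 0.075 | 0.15 | 0.525 |
| 3 | $\{2,3\}$ | $\emptyset$ | $1/2$ | 0.05 | 0.10 | 0.20 | 0.65 |
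| 4 | $\{3\}$ | $\{2\}$ | $1/6$ | 0.30 | 0.15 | 0.50 | 1 |

The output is $a=0.15$, $(S_k)=(30,40,130)$ and $(b_k)=(0.5,1,1)$, with shortfalls $(e_k)=(0,0.05,0.5)$. Since $\sigma^2a=0.6=\sum_kc_kg_ke_k$, Lemma 1 certifies that its MSE, $0.345$, is the global minimum. All three types of device described after (8) occur in this solution.

## VII. Conclusion and Further Discussion

We have proved the main result of [1] from two elementary facts. A tangent inequality shows that two scalar equations imply global optimality, and a monotone path solves these equations in fewer than $2K$ steps. The resulting method is exact and has no search tolerance.

Our result concerns Problem 1 as formulated in [1]. The training convergence bounds that [1] quotes from other papers are separate from it, and neither [1] nor this paper imposes integer data sizes. We do not claim that $O(K^2)$ is the best possible count, since more elaborate methods solve related separable quadratic programs in linear time [11].

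## Appendix A: Proof of Lemma 1

By (3)–(5), we have $0<S_k\le D_k$, $\sum_kS_k=S_T$ and $0<b_k\le b_k^{\max}$, so the policy is feasible. Its $k$th weight is $\beta_k$, and $ab_kh_k=\min\{ag_k,\beta_k\}=\beta_k-e_k$. Its MSE is therefore $M$.

Now take any feasible point and put

$$
\beta_k'=\frac{S_k'}{\sum_jS_j'},\qquad y_k=\beta_k'-a'g_k .
$$

The constraints give $\beta_k'\le\beta_k^{\max}$ and $\sum_k\beta_k'=1$.

The $k$th term of $M'$ is at least $c_k(y_k^+)^2$. This is clear if $y_k\le0$. If $y_k>0$, then $S_k'>0$ and $\beta_k'-a'b_k'h_k\ge y_k$, which gives the claim.

Using $(y_k^+-e_k)^2\ge0$ and $e_ky_k^+\ge e_ky_k$, and then $e_k^2=e_k(\beta_k-ag_k)$, we obtain

$$
(y_k^+)^2\ \ge\ 2e_ky_k-e_k^2\ =\ e_k^2+2e_k(\beta_k'-\beta_k)-2g_ke_k(a'-a).
\tag{11}
$$

Moreover,

$$
c_ke_k(\beta_k'-\beta_k)\ \ge\ \nu(\beta_k'-\beta_k).
\tag{12}
$$

Indeed, if $\beta_k<\beta_k^{\max}$, then (3) gives $c_ke_k=\nu$. If $\beta_k=\beta_k^{\max}$, then $c_ke_k\le\nu$ and $\beta_k'-\beta_k\le0$.

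The right-hand sides of (12) sum to zero by (5). Multiplying (11) by $c_k$ and summing over $k$ thus gives

$$
\begin{aligned}
M'&\ge\sum_kc_ke_k^2-2(a'-a)\sum_kc_kg_ke_k+\sigma^2(a')^2\\
&=M+2R\,(a'-a)+\sigma^2(a'-a)^2 .
\end{aligned}
$$

This is (7). ∎

## Appendix B: Proof of Lemma 2

The relations $R=0$ and $\sum_k\beta_k\le1$ hold at the origin. We first show that every step preserves them.

A step starts with $\sum_k\beta_k<1\le\sum_k\beta_k^{\max}$, so $\mathcal U\ne\emptyset$. Hence $\rho>0$ and $0<\delta<\infty$, and both $a$ and $\nu$ increase. By (3) and the last two entries of (10), the step acts as follows.

- For $k\in\mathcal U$, the weight $\beta_k$ increases by $r_k\delta$, and $c_ke_k=\nu$ increases by $\delta$.
- For $k\in\mathcal V$, the weight stays at $\beta_k^{\max}$, and $e_k=\beta_k^{\max}-ag_k$ decreases by $\rho g_k\delta$.
- For every other $k$, the weight stays at $\beta_k^{\max}$, and $e_k$ stays at $0$.

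By (9), the change in $R$ is

$$
\delta\Big(\sigma^2\rho-\sum_{k\in\mathcal U}g_k+\rho\sum_{k\in\mathcal V}c_kg_k^2\Big)=0 .
$$

The sum $\sum_k\beta_k$ increases by $\delta\sum_{k\in\mathcal U}r_k$. By the first entry of (10) it remains at most $1$, and it equals $1$ if that entry attains the minimum.

To count the steps, consider the $2K$ strict inequalities

$$
ag_k+\frac{\nu}{c_k}<\beta_k^{\max},\qquad ag_k<\beta_k^{\max},\qquad k\in\mathcal K .
\tag{13}
$$

Since $a$ and $\nu$ only increase, an inequality that fails never holds again. If a step does not end the loop, then the second or third entry of (10) attains the minimum, so an inequality in (13) that held becomes an equality. At least two of the inequalities hold at the start of every step, because $\mathcal U\neq\emptyset$. There are therefore at most $2K-1$ steps.

On exit, $\sum_k\beta_k=1$ and $R=0$. At least one step has been made, so $a>0$ and $\nu>0$. ∎

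## Appendix C: Proof of Corollary 1

1. The stated point has $S_k\le D_k$, $\sum_kS_k=S_T$ and $b_k\le b_k^{\max}$. It makes every term of the sum in (1) vanish, so it attains the lower bound $\sigma^2a^2$.

2. The sum $\sum_k\beta_k$ is continuous in $\nu$. It equals $B(a)<1$ at $\nu=0$, and it equals $\sum_k\beta_k^{\max}\ge1$ at $\nu=\max_kc_k\beta_k^{\max}$. So (5) has a solution $\nu>0$. Inequality (7) with $a'=a$ shows that (4) is optimal for this $a$.

3. Fix $a>0$. If $B(a)<1$, then (7) gives $E(a')\ge E(a)+2R\,(a'-a)$ for all $a'>0$. If $B(a)\ge1$, then $E(a')\ge\sigma^2(a')^2\ge E(a)+2\sigma^2a(a'-a)$. Thus $E$ has a supporting line at every point and is convex. ∎

## References

[1] X. An, R. Fan, S. Zuo, H. Hu, H. Jiang, and N. Zhang, "Joint power control and data size selection for over-the-air computation aided federated learning," arXiv:2308.09072, 2023.

[2] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," *IEEE Trans. Wireless Commun.*, vol. 19, 2020; arXiv:1909.00329.

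[3] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, 2020; arXiv:1906.06858.

[4] P. Zheng, Y. Zhu, X. Yuan, Y. Hu, and A. Schmeink, "Analytically characterized optimal power control for signal-level-integrated sensing, computing and communication in federated learning," arXiv:2604.26741, 2026.

[5] S. M. Azimi-Abarghouyi and L. Tassiulas, "Over-the-air federated learning via weighted aggregation," arXiv:2409.07822, 2024.

[6] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[7] H. Markowitz, "The optimization of a quadratic function subject to linear constraints," *Naval Res. Logist. Quart.*, vol. 3, 1956.

[8] P. Wolfe, "The simplex method for quadratic programming," *Econometrica*, vol. 27, 1959.

[9] J.-S. Pang and R. Chandrasekaran, "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm," *Math. Program. Study*, vol. 25, 1985.

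[10] J.-S. Pang and S. Han, "Some strongly polynomially solvable convex quadratic programs with bounded variables," *SIAM J. Optim.*, vol. 33, 2023.

[11] N. Megiddo and A. Tamir, "Linear time algorithms for some separable quadratic programming problems," *Oper. Res. Lett.*, vol. 13, 1993.
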